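# A Short Convergence Proof of the Modified Alternating Direction Method for Convex Quadratically Constrained Quadratic Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Sun and Zhang that their modified alternating direction method converges whenever the KKT system is solvable. The proof stays in the variables of the algorithm and rests on one identity among three matrices. It needs the linearization parameter to exceed only half the largest eigenvalue of the Hessian of the objective. When the parameter exceeds the whole eigenvalue, as Sun and Zhang assume, their theorem on inexact projections with square-summable relative tolerances follows from the same inequality, because an inexact step is an exact step from a nearby point.

**Key Words:** Alternating direction method, Fejér monotonicity, Quadratic semidefinite optimization

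## 1. Introduction

Write $\mathbb S^n$ for the real symmetric matrices of order $n$, with the Frobenius inner product and norm, and $\mathbb S^n_+=\{X: X\succeq 0\}$ for the positive semidefinite cone. A *convex quadratically constrained quadratic semidefinite program* (CQCQSDP) has the form

$$
\begin{aligned}
\min\quad & q_0(X)\equiv \tfrac12\langle X,Q_0(X)\rangle+\langle B_0,X\rangle\\
\text{s.t.}\quad & q_i(X)\equiv \tfrac12\langle X,Q_i(X)\rangle+\langle B_i,X\rangle+c_i\le 0,\quad i=1,\dots,m,\\
& X\succeq 0 .
\end{aligned}\tag{1.1}
$$

Here $B_i\in\mathbb S^n$, $c_i\in\mathbb R$, and the linear operators $Q_i$ on $\mathbb S^n$ are self-adjoint and positive semidefinite. We put $L\equiv\lambda_{\max}(Q_0)$.

Sun and Zhang [15] solve (1.1) by a modified alternating direction method (ADM). Each constraint receives a copy $Y_i$ of $X$, a multiplier $\lambda_i$ and a penalty $\beta_i>0$, and the objective is linearized with a parameter $\gamma>L$. Their main theorem [15, Theorem 3.2] says that the iterates converge to a KKT point if there is one. They extend it to inexact projections in [15, Theorem 4.3]. The purpose of this paper is to prove both theorems more simply.

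The proof in [15] is in the style of He et al. [7]. It compares each iterate both with a solution and with the previous iterate, in a metric built from $\gamma I-Q_0$. It then estimates a residual function to identify the cluster points. For the inexact method the calculation is repeated with error terms.

Later work offers two other routes. The first regards the method as a primal-dual scheme of Condat [3] and Vũ [16], or as a preconditioned proximal point method; see He and Yuan [8], Bredies et al. [2] and, for ergodic rates, Lu and Yang [11]. The descent inequality is then very short, but it comes after a reformulation. One reorders the steps and builds a saddle operator and a preconditioner with off-diagonal blocks. One must then either eliminate the $Y_i$ by duality and check that the preconditioner is definite, or cope with a singular preconditioner.

The second route is direct, and it is the closest to ours. Banert, Boţ and Csetnek [1, Theorem 15] prove a general Hilbert space result that covers the exact method for $\gamma>L/2$. They add two monotonicity inequalities and the Baillon–Haddad inequality, regroup the multiplier terms, and convert the resulting inner products into squares one by one. Our inequality (3.1) is in substance a special case of their estimate. What we offer is a shorter derivation.

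The saving comes from the order of the operations. We use the optimality of the new $Y_i$ first and by itself, which removes the new $Y_i$ and $\lambda_i$ from the calculation at once. What remains is one identity among three matrices, displayed in (3.3). The same line handles the proximal term if $X$ is counted as a zeroth copy of itself. The proof of the main theorem therefore has no reformulation, no operator-weighted metric, no monotonicity inequality between consecutive iterates and no residual estimate. For the inexact method, we move the error into the starting point of the step and reuse the exact inequality.

The ingredients have earlier sources. The combination $Y_i-\lambda_i/\beta_i$ is the Douglas–Rachford variable of Lions and Mercier [10] and Eckstein and Bertsekas [5], and the inequality in (3.3) is the firm nonexpansiveness of a projection. Treating a proximal term as an additional splitting variable is an idea found in Eckstein [4] and in O'Connor and Vandenberghe [13]. Rockafellar [14] treated the error of a proximal step as a displacement of its starting point. Square-summable relative tolerances appear in Han and He [6].

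Section 2 states the algorithm, Section 3 proves the main theorem, and Section 4 deduces the inexact version. Section 5 comments on the scope of the argument.

## 2. The Algorithm

Let $g(X)\equiv Q_0(X)+B_0$ be the gradient of $q_0$, and let $\Omega_i\equiv\{Y: q_i(Y)\le0\}$ for $i=1,\dots,m$. These sets are closed and convex. The KKT system of [15] asks for a triple $W^*=(X^*,Y_i^*,\lambda_i^*)$ such that

$$
\left\{
\begin{array}{ll}
X^*\succeq0,\quad \big\langle Z-X^*,\ g(X^*)-\sum_{i=1}^m\lambda_i^*\big\rangle\ge0, & \forall Z\succeq0,\\[3pt]
Y_i^*\in\Omega_i,\quad \langle Z-Y_i^*,\ \lambda_i^*\rangle\ge0, & \forall Z\in\Omega_i,\ i=1,\dots,m,\\[3pt]
Y_i^*=X^*, & i=1,\dots,m.
\end{array}\right.\tag{2.1}
$$

Adding these inequalities gives $\langle Z-X^*,g(X^*)\rangle\ge0$ for every feasible $Z$, so $X^*$ is optimal for (1.1). As in [15], we assume throughout that (2.1) has a solution.

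The only result we quote is the textbook optimality condition for a nearest point.

**Lemma 2.1.** ([9], Chapter I, Section 2) *Let $P_\Omega$ be the projection onto a nonempty closed convex set $\Omega\subseteq\mathbb S^n$. Then $V=P_\Omega[U]$ if and only if $V\in\Omega$ and $\langle Z-V,V-U\rangle\ge0$ for all $Z\in\Omega$. Moreover, $P_\Omega$ is nonexpansive.*

**Algorithm 2.2. The Modified Alternating Direction Method [15]**

Fix $\gamma,\beta_1,\dots,\beta_m>0$ and put $\alpha\equiv(\gamma+\sum_{i=1}^m\beta_i)^{-1}$. Starting from any $W^0$, set $W^{k+1}=(W^k)^+$, where $W^+=(X^+,Y_i^+,\lambda_i^+)$ is computed from $W=(X,Y_i,\lambda_i)$ in three steps.

*Step 1.*
$$X^+=P_{\mathbb S^n_+}\Big[\alpha\Big(\gamma X-g(X)+\sum_{i=1}^m(\lambda_i+\beta_iY_i)\Big)\Big].\tag{2.2}$$

*Step 2.*
$$Y_i^+=P_{\Omega_i}\big[X^+-\lambda_i/\beta_i\big],\qquad i=1,\dots,m.\tag{2.3}$$

*Step 3.*
$$\lambda_i^+=\lambda_i-\beta_i(X^+-Y_i^+),\qquad i=1,\dots,m.\tag{2.4}$$

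In every triple, including $W^+$ and $W^*$, we regard the first component as an unconstrained zeroth copy:

$$Y_0\equiv X,\qquad \lambda_0\equiv0,\qquad \beta_0\equiv\gamma,\qquad \Omega_0\equiv\mathbb S^n .$$

With this convention we have, for $i=0,\dots,m$,

$$X^+\succeq0,\qquad\Big\langle Z-X^+,\ g(X)+\sum_{j=0}^m\big(\beta_j(X^+-Y_j)-\lambda_j\big)\Big\rangle\ge0,\quad\forall Z\succeq0,\tag{2.5}$$

$$Y_i^+-\lambda_i^+/\beta_i=X^+-\lambda_i/\beta_i,\tag{2.6}$$

$$Y_i^+\in\Omega_i,\qquad\langle Z-Y_i^+,\ \lambda_i^+\rangle\ge0,\quad\forall Z\in\Omega_i.\tag{2.7}$$

Indeed, (2.5) is Lemma 2.1 applied to (2.2) and divided by $\alpha$. Equation (2.6) restates (2.4), and in view of it (2.7) is Lemma 2.1 applied to (2.3). For $i=0$, both (2.6) and (2.7) are trivial, as is the second line of (2.1).

## 3. Convergence Results

Define

$$\|W\|^2\equiv\sum_{i=0}^m\Big(\beta_i\|Y_i\|^2+\frac1{\beta_i}\|\lambda_i\|^2\Big),\qquad r(W)^2\equiv\sum_{i=0}^m\beta_i\|X^+-Y_i\|^2,\qquad c\equiv1-\frac L{2\gamma}.$$

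**Proposition 3.1.** *For every triple $W$ and every solution $W^*$ of (2.1),*

$$\|W^+-W^*\|^2\le\|W-W^*\|^2-c\,r(W)^2.\tag{3.1}$$

**Proof.** Put $x=X-X^*$, $y_i=Y_i-X^*$ and $u_i=(\lambda_i-\lambda_i^*)/\beta_i$, and define $x^+,y_i^+,u_i^+$ likewise. Take $Z=X^*$ in (2.5) and in (2.7). Add to them, respectively, the first line of (2.1) with $Z=X^+$ and the second with $Z=Y_i^+$. This gives

$$\sum_{i=0}^m\beta_i\langle x^+,x^+-y_i-u_i\rangle\le-\langle x^+,Q_0(x)\rangle\qquad\text{and}\qquad\langle y_i^+,u_i^+\rangle\le0.\tag{3.2}$$

Using in turn the second of these inequalities, (2.6), and expansion of the squares, we get

$$
\begin{aligned}
\|y_i^+\|^2+\|u_i^+\|^2\ &\le\ \|y_i^+-u_i^+\|^2\ =\ \|x^+-u_i\|^2\\
&=\ \|y_i\|^2+\|u_i\|^2-\|x^+-y_i\|^2+2\langle x^+,x^+-y_i-u_i\rangle .
\end{aligned}\tag{3.3}
$$

Multiply by $\beta_i$ and sum over $i=0,\dots,m$. By the first inequality in (3.2),

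$$\|W^+-W^*\|^2\le\|W-W^*\|^2-r(W)^2-2\langle x^+,Q_0(x)\rangle .$$

Finally, since $\langle x^++x,Q_0(x^++x)\rangle\ge0$,

$$-2\langle x^+,Q_0(x)\rangle\le\tfrac12\langle x^+-x,Q_0(x^+-x)\rangle\le\tfrac L2\|X^+-Y_0\|^2\le\tfrac L{2\gamma}\,r(W)^2.\qquad\square$$

We can now prove the main theorem. Its case $\gamma>L$ is Theorem 3.2 of [15].

**Theorem 3.2.** *Suppose that (2.1) has a solution and that $\gamma>L/2$. Then, for any $\beta_i>0$ and any starting point, the sequence $\{W^k\}$ of Algorithm 2.2 converges to a solution of (2.1). In particular, $\{X^k\}$ converges to an optimal solution of (1.1).*

**Proof.** Since $c>0$, (3.1) shows that $\{W^k\}$ is bounded and that $r(W^k)\to0$. Let a subsequence $\{W^{k_j}\}$, with $k_j\ge1$, converge to $\overline W$. As $X^{k+1}-Y_i^k\to0$, we have $X^{k_j+1}\to\overline Y_i$ for each $i=0,\dots,m$. Hence $\overline Y_i=\overline Y_0=\overline X$, which is the third line of (2.1). The first line is the limit of (2.5) with $W=W^{k_j}$, and the second is the limit of (2.7) with $W^+=W^{k_j}$.

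We may therefore take $W^*=\overline W$ in (3.1). Then $\|W^k-\overline W\|$ is nonincreasing and tends to zero along a subsequence, so it tends to zero. $\square$

## 4. The Inexact Case

In this section $\gamma>L$, as in [15], so that $M\equiv\gamma I-Q_0$ is invertible. The error criterion of [15] is stated in terms of the triple

$$
e(W)\equiv\begin{pmatrix}
X-P_{\mathbb S^n_+}\big[X-\alpha\big(g(X)-\sum_{i=1}^m\lambda_i\big)\big]\\[2pt]
Y_i-P_{\Omega_i}[Y_i-\lambda_i/\beta_i]\\[2pt]
\beta_i(X-Y_i)
\end{pmatrix}.
$$

By Lemma 2.1, $e$ is continuous and its zeros are the solutions of (2.1).

**Algorithm 4.1. The Inexact Method [15]**

Let $\eta_k\ge0$ with $\sum_k\eta_k^2<+\infty$. Keep Steps 2 and 3, and replace Step 1 by

$$X^{k+1}=P_{\mathbb S^n_+}\Big[\alpha\Big(\gamma X^k-g(X^k)+\sum_{i=1}^m(\lambda_i^k+\beta_iY_i^k)-\Theta_k\Big)\Big],\tag{4.1}$$

where the error $\Theta_k\in\mathbb S^n$, which may depend on $X^{k+1}$, satisfies

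$$\|\Theta_k\|\le\eta_k\|e(W^{k+1})\|.\tag{4.2}$$

Equation (4.1) is [15, (4.1)] after cancellation of the terms linear in $X^{k+1}$. The criterion [15, (4.2)] uses other fixed norms on its two sides. In finite dimension this only multiplies $\eta_k$ by a constant, so the two criteria admit the same sequences.

The next proposition reduces an inexact step to an exact one.

**Proposition 4.2.** *Let $\gamma>L$, let $\{W^k\}$ be generated by Algorithm 4.1, and put $V^k\equiv(X^k-M^{-1}\Theta_k,\,Y_i^k,\,\lambda_i^k)$. Then $W^{k+1}=(V^k)^+$. Moreover, there is a constant $C$, depending only on $\gamma$, the $\beta_i$ and $Q_0$, such that*

$$\|e(W^{k+1})\|\le C\,r(V^k)\qquad\text{and}\qquad\|V^k-W^k\|\le C\eta_k\,r(V^k),\qquad\forall k\ge1.\tag{4.3}$$

**Proof.** The matrix $X$ enters Algorithm 2.2 only through $\gamma X-g(X)=MX-B_0$. This proves that $W^{k+1}=(V^k)^+$.

Fix $k\ge1$ and write $V^k=(X,Y_i,\lambda_i)$ and $r=r(V^k)$. By the definition of $r$, we have $X^+-Y_i=O(r)$ for $i=0,\dots,m$. For $i\ge1$, the pair $(Y_i,\lambda_i)$ comes from the previous step, so (2.7) gives $Y_i=P_{\Omega_i}[Y_i-\lambda_i/\beta_i]$. Comparison with (2.3) yields $\|Y_i^+-Y_i\|\le\|X^+-Y_i\|$, whence

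$$\lambda_i-\lambda_i^+=\beta_i(X^+-Y_i^+)=O(r).$$

This bounds the third block of $e(W^{k+1})$. The second block is zero by (2.7). For the first, (2.5) says that $X^+=P_{\mathbb S^n_+}[X^+-\alpha S]$, where $S$ is the second argument of the inner product there, and

$$S-\Big(g(X^+)-\sum_{i=1}^m\lambda_i^+\Big)=Q_0(X-X^+)+\sum_{i=0}^m\big(\beta_i(X^+-Y_i)+\lambda_i^+-\lambda_i\big)=O(r).$$

By nonexpansiveness the first block is $O(r)$ too. This proves the first bound in (4.3). The second follows from it and (4.2), after enlarging $C$. $\square$

The following is Theorem 4.3 of [15].

**Theorem 4.3.** *Suppose that (2.1) has a solution and that $\gamma>L$. Then every sequence $\{W^k\}$ generated by Algorithm 4.1 converges to a solution of (2.1).*

**Proof.** Put $\rho_k=\sqrt c\,r(V^k)$ and $\varepsilon_k=C\eta_k/\sqrt c$, and choose $k_0\ge1$ so that $\varepsilon_k\le\frac12$ for $k\ge k_0$. Let $W^*$ be any solution and put $a_k=\|W^k-W^*\|$. Proposition 3.1 applied to $V^k$, followed by (4.3) and the Cauchy–Schwarz inequality, gives for $k\ge k_0$

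$$a_{k+1}^2+\rho_k^2\le(a_k+\varepsilon_k\rho_k)^2\le(1+4\varepsilon_k^2)\big(a_k^2+\tfrac14\rho_k^2\big)\le(1+4\varepsilon_k^2)\,a_k^2+\tfrac12\rho_k^2.\tag{4.4}$$

The product $p\equiv\prod_k(1+4\varepsilon_k^2)$ is finite, and

$$a_k^2\le p\,a_j^2,\qquad\forall k\ge j\ge k_0.\tag{4.5}$$

Thus $\{W^k\}$ is bounded. Summing (4.4) now gives $\sum_k\rho_k^2<+\infty$, so $e(W^k)\to0$ by (4.3). A cluster point $\overline W$ therefore solves (2.1). For $W^*=\overline W$ we have $\liminf_j a_j=0$, and (4.5) gives $a_k\to0$. $\square$

## 5. Concluding Remarks

Both convergence theorems of [15] follow from the single inequality (3.1). Its proof uses each of three facts once: the optimality condition of the projection onto $\mathbb S^n_+$, that of the projections onto the $\Omega_i$, and the semidefiniteness of $Q_0$. Nothing specific to matrices or to quadratic constraints is involved, so the proofs hold for any closed convex sets in a Euclidean space for which (2.1) is solvable.

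The experiments in [15] take $Q_0=I$ and $\gamma=1$. This choice falls outside the hypothesis $\gamma>L$ of that paper but is covered by Theorem 3.2. The range $\gamma>L/2$ was already known [1, 3], and we do not claim that it is the widest possible. Weaker stepsize conditions for the related primal-dual method are obtained, by a longer argument, in Ma et al. [12].
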